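\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{Optimal testing with parameter-dependent support: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof that the one-sided and two-sided tests of Shimizu and Otsu for models with parameter-dependent support are asymptotically uniformly most powerful. Expanding one square in $L^2$ shows that raising the parameter locally has the same effect as conditioning the sample to lie above the new boundary. The power envelope and its attainment both follow from this fact. The proof covers covariates and nuisance parameters, needs weaker assumptions than the original, and uses neither a log-likelihood expansion nor a limit experiment.
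\end{abstract}

\maketitle

\section{Introduction}

This paper concerns tests on a parameter that moves the boundary of the support of the data. Models with this feature arise in auctions and job search, and their estimation theory was developed by \citet{HP} and \citet{CH}, among others. \citet{SO}, hereafter SO, constructed asymptotically uniformly most powerful (AUMP) tests for them, against either one-sided alternative and against the two-sided alternative. Their main result is Theorems 4--6 of that paper, which allow discrete covariates and a nuisance parameter. Their Theorems 1--3 treat the model with neither.

The proof in SO has three stages. It first finds the weak limit of a plug-in likelihood ratio process, using a second-order expansion of the log-likelihood, a law of large numbers for triangular arrays, and a Leibniz identity for the mean of the score. It then solves the testing problems in an exponential limit experiment, by the monotone likelihood ratio theorem and the Neyman--Pearson lemma. Finally, it returns to the original model through the asymptotic representation theorem \citep[Theorem 15.1]{vdV}.

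Here these stages are replaced by one identity, Lemma \ref{lem:cond}, which compares the rejection probabilities of an arbitrary test at two local parameter values. Its proof uses the mean value theorem, dominated convergence and the Cauchy--Schwarz inequality. Applying the identity to a test $\psi$, to $1-\psi$, and to the constant $1$ gives the right half of the power envelope, the left half, and the power of SO's tests. Second derivatives, moments of the score and $\sqrt n$-rates for the estimated thresholds turn out to be unnecessary. Section \ref{sec:frame} sets up the problem, Section \ref{sec:bench} shows the idea in an example where the identity is exact, and Section \ref{sec:gen} states the general results. The Appendix contains all proofs.

The closest earlier works are SO and \citet{HP}, whose Theorem 2 underlies SO's first stage. The tests, the envelope and the optimality statements below are due to SO, as is the device of bracketing an estimated threshold between deterministic ones. Lemma \ref{lem:cond} is an integrated form of the known local asymptotic exponentiality of such models (\citealp[Chapter V]{IH}; \citealp[Definition 2.1]{KK}), and it is related to the asymptotic sufficiency of extremes \citep{JR}. Multiplying inner products of root densities across observations goes back to \citet{Kak}. Reading off such an inner product from the norms of the root densities is an idea that \citet{Pol} emphasized for regular models. The contribution of this paper is the direct proof of Lemma \ref{lem:cond} and the reduction of SO's theorems to it. No result from the works just cited is used in the proofs.

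\section{General framework}\label{sec:frame}

The observations $(Y_i,X_i)$, $i=1,\ldots,n$, are iid with
\[
Y|X=x\ \sim\ f(y|x,\theta,\gamma)\,\I\{y\ge g(x,\theta)\},
\]
a Lebesgue density. The covariate $X$ has finite support $\mathcal X$, and its law is free of $(\theta,\gamma)$. The parameter $\theta\in\Theta$ is scalar, and the null value $\theta_0$ is interior to $\Theta$. As in SO, size and power are evaluated at an arbitrary fixed value of the nuisance parameter $\gamma$, which we drop from the notation. The tests need not know this value.

For $h\in\mathbb R$ and $n$ large, write $P_h$ and $E_h$ for probability and expectation for the whole sample at $\theta=\theta_0+h/n$. Define the events
\begin{align*}
A(t)&=\{Y_i\ge g(X_i,\theta_0+t/n)\text{ for all }i\},\\
A^\circ(t)&=\{Y_i> g(X_i,\theta_0+t/n)\text{ for all }i\}.
\end{align*}
The dependence of these objects on $n$ is suppressed. A test is a measurable function of the sample with values in $[0,1]$.

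Fix $\alpha\in(0,1)$ and a local parameter set $\mathcal H\subset\mathbb R$ containing $0$. The three null hypotheses are
\[
H_0^-:h\le0,\qquad H_0^+:h\ge0,\qquad H_0:h=0,
\]
with $h$ ranging over $\mathcal H$. Each is tested against its complement in $\mathcal H$. The optimality criterion is that of \citet{CHS}, in the form used by SO.

\begin{defn}[AUMP test]
A sequence of tests $\psi_n$ has \emph{asymptotic level $\alpha$} if $\limsup_nE_h[\psi_n]\le\alpha$ at each null value $h$. A sequence $\phi_n$ of asymptotic level $\alpha$ is \emph{AUMP} if $\liminf_nE_h[\phi_n]\ge\limsup_nE_h[\psi_n]$ at each alternative $h$, for all $\psi_n$ of asymptotic level $\alpha$.
\end{defn}

\section{Benchmark case}\label{sec:bench}

Suppose for illustration that there is no covariate and that $Y$ has density $\lambda^{-1}e^{-(y-\theta)/\lambda}\I\{y\ge\theta\}$. Let $a<b$. By lack of memory, $P_a$ conditioned on $A(b)$ is exactly $P_b$. Thus every test $\psi$ satisfies
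\[
E_a[\psi]\ \ge\ E_a[\psi\,\I_{A(b)}]\ =\ e^{-(b-a)/\lambda}E_b[\psi].
\]
When the parameter rises from $a$ to $b$, the probability of rejection can therefore grow by at most the factor $e^{(b-a)/\lambda}$. The same is true of the probability of acceptance. These two bounds give the power envelope on the two sides of zero. The same mechanism lies behind the classical two-sided test for the uniform distribution \citep[Problem 3.2]{LR}.

In general, $\theta$ also changes the shape of the density above the boundary. The change is of order $1/n$ in each of $n$ observations, so it cannot simply be discarded. For root densities, however, only the square of this change matters once the total mass is accounted for, and the square is $o(1/n)$.

\section{General case}\label{sec:gen}

We return to the model of Section \ref{sec:frame}, under the following conditions.

\begin{asm}\label{asm}
There is an open interval $J\subset\Theta$ containing $\theta_0$ such that, for each $x\in\mathcal X$:
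\begin{description}
\item[(i)] $g(x,\cdot)$ has a positive derivative on $J$.
\item[(ii)] $(y,\theta)\mapsto f(y|x,\theta)$ is continuous and positive at the point $(g(x,\theta_0),\theta_0)$.
\item[(iii)] For each $y$, $f(y|x,\cdot)$ is nonnegative and differentiable on $J$, and
\[
|\nabla_\theta f(y|x,\theta)|\,\I\{y\ge g(x,\theta)\}\le M(y,x)\quad\text{for all }\theta\in J,
\]
where $\int M(y,x)\,dy<\infty$.
\end{description}
\end{asm}

SO's Assumption 2, like their Assumption 1 when $\mathcal X$ is a single point, implies these conditions for small $J$. They take $g$ continuously differentiable with $\nabla_\theta g(x,\theta_0)>0$, which gives (i). They take $f$ positive and continuous in $y$ with a bounded derivative in $\theta$, which gives (ii). The first of their three integral conditions gives (iii).

Define $\lambda\in(0,\infty)$ by
\[
\lambda^{-1}=E_X[f(g(X,\theta_0)|X,\theta_0)\,\nabla_\theta g(X,\theta_0)].
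\]
The benchmark identity then holds in the limit.

\begin{lem}\label{lem:cond}
Under Assumption \ref{asm}, for all real $a<b$ and every sequence of tests $\psi_n$,
\[
E_a[\psi_n\I_{A(b)}]=e^{-(b-a)/\lambda}E_b[\psi_n]+o(1).
\]
\end{lem}

This bounds the power of all tests, and it also gives the power of tests based on a boundary event.

\begin{lem}\label{lem:power}
Let Assumption \ref{asm} hold and let $h\in\mathbb R$.
\begin{description}
\item[(i)] If tests $\psi_n$ satisfy $\limsup_nE_0[\psi_n]\le\alpha$, then
\[
\limsup_nE_h[\psi_n]\le\pi(h):=
\begin{cases}
\min\{\alpha e^{h/\lambda},1\}&\text{if }h\ge0,\\
1-(1-\alpha)e^{h/\lambda}&\text{if }h<0.
\end{cases}
\]
\item[(ii)] If $\hat t_n$ converges in $P_h$-probability to a constant $t$, then $P_h(A(\hat t_n))$ and $P_h(A^\circ(\hat t_n))$ both converge to $\min\{e^{(h-t)/\lambda},1\}$.
\end{description}
\end{lem}

All three null hypotheses contain $h=0$. By part (i), a sequence of asymptotic level $\alpha$ is therefore AUMP as soon as its power converges to $\pi(h)$ at each alternative.

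\subsection{One-sided tests}

Let $\hat h_n^-$ and $\hat h_n^+$ be estimators of the positive constants
\[
\bar h^-=\lambda\log\frac1\alpha,\qquad \bar h^+=\lambda\log\frac1{1-\alpha}.
\]
Call such an estimator \emph{consistent} if it converges to its target in $P_h$-probability for each $h\in\mathcal H$. The one-sided tests of SO are
\[
\phi_n^-=\I_{A^\circ(\hat h_n^-)},\qquad
\phi_n^+=1-\I_{A(0)\cap A(\hat h_n^+)}.
\]
If a threshold takes the argument of $g$ outside $\Theta$, the test may be defined arbitrarily, since this has probability tending to zero.

\begin{thm}\label{thm:one}
Let Assumption \ref{asm} hold. If $\hat h_n^-$ is consistent, then $\phi_n^-$ is AUMP at level $\alpha$ for $H_0^-$. If $\hat h_n^+$ is consistent, then $\phi_n^+$ is AUMP at level $\alpha$ for $H_0^+$.
\end{thm}

\subsection{Two-sided test}

The two-sided test of SO rejects when $\phi_n^-$ does, and also when an observation falls below the null boundary:
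\[
\phi_n=\I_{A^\circ(\hat h_n^-)\cup A(0)^c}.
\]

\begin{thm}\label{thm:two}
Let Assumption \ref{asm} hold. If $\hat h_n^-$ is consistent, then $\phi_n$ is AUMP at level $\alpha$ for $H_0$.
\end{thm}

SO assume $\sqrt n(\hat h_n^\pm-\bar h^\pm)=O_{P_h}(1)$ for each $h\in\mathcal H$, which implies consistency. Hence Theorems \ref{thm:one} and \ref{thm:two} contain their Theorems 4--6. Taking $\mathcal X$ to be a single point and $\hat h_n^\pm=\bar h^\pm$ gives their Theorems 1--3.

\appendix

\section{Mathematical appendix}

\textbf{Notation:} Let $\nu$ be the product of Lebesgue measure and the law of $X$. Norms and inner products are those of $L^2(\nu)$ for functions of one observation, and of $L^2(\nu^n)$ for functions of the sample. We take $n$ so large that all deterministic parameter values under discussion lie in $J$, where each $g(x,\cdot)$ is strictly increasing.

\subsection{Proof of Lemma \ref{lem:cond}}

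Put $c=(b-a)/\lambda$, $\theta_a=\theta_0+a/n$ and $\theta_b=\theta_0+b/n$. Restrict both root densities to the smaller support $S=\{(y,x):y\ge g(x,\theta_b)\}$:
\[
u(y,x)=\sqrt{f(y|x,\theta_a)}\;\I_S,\qquad v(y,x)=\sqrt{f(y|x,\theta_b)}\;\I_S.
\]

\subsubsection*{Step 1: Compute the norms}

Since densities integrate to one, $\|v\|^2=1$ and
\[
\|u\|^2=1-E_X\left[\int_{g(X,\theta_a)}^{g(X,\theta_b)}f(y|X,\theta_a)\,dy\right]=1-\frac cn+o(n^{-1}).
\]
The last equality holds because, for each of the finitely many $x$, the interval has length $(b-a)\nabla_\theta g(x,\theta_0)/n+o(n^{-1})$, and the integrand tends uniformly on it to $f(g(x,\theta_0)|x,\theta_0)$ by Assumption \ref{asm} (ii).

\subsubsection*{Step 2: Compute the inner product}

On $S$ we have $y\ge g(x,\theta)$ for all $\theta\in[\theta_a,\theta_b]$. The mean value theorem and Assumption \ref{asm} (iii) thus give
\[
n(u-v)^2\le n|u^2-v^2|\le(b-a)M.
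\]
The left side tends to zero at each $(y,x)$. Indeed, if $f(y|x,\theta_0)>0$, then $\sqrt{f(y|x,\cdot)}$ is differentiable at $\theta_0$, so $(u-v)^2=O(n^{-2})$. If $f(y|x,\theta_0)=0$, then $\theta_0$ is a minimum, so $\nabla_\theta f(y|x,\theta_0)=0$ and the middle term tends to zero. By dominated convergence, $\|u-v\|^2=o(n^{-1})$. Hence
\[
\langle u,v\rangle=\frac{\|u\|^2+\|v\|^2-\|u-v\|^2}{2}=1-\frac c{2n}+o(n^{-1}).
\]

\subsubsection*{Step 3: Take $n$-th powers}

Let $U=\prod_{i=1}^nu(y_i,x_i)$ and $V=e^{-c/2}\prod_{i=1}^nv(y_i,x_i)$. Integrals of products factorize, so Steps 1 and 2 yield
\[
\|U-V\|^2=\|u\|^{2n}-2e^{-c/2}\langle u,v\rangle^n+e^{-c}\ \to\ e^{-c}-2e^{-c}+e^{-c}=0.
\]
Now $U^2$ is $\I_{A(b)}$ times the density of $P_a$, and $V^2$ is $e^{-c}$ times the density of $P_b$. By the Cauchy--Schwarz inequality and $\|U+V\|\le2$,
\[
\bigl|E_a[\psi_n\I_{A(b)}]-e^{-c}E_b[\psi_n]\bigr|\le\int|U^2-V^2|\,d\nu^n\le2\|U-V\|\to0.
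\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:power}}

(i) The case $h=0$ is the hypothesis. For $h>0$, apply Lemma \ref{lem:cond} to $\psi_n$ with $(a,b)=(0,h)$. For $h<0$, apply it to $1-\psi_n$ with $(a,b)=(h,0)$. Dropping the indicator gives, respectively,
\[
E_0[\psi_n]\ge e^{-h/\lambda}E_h[\psi_n]+o(1),\qquad
E_h[1-\psi_n]\ge e^{h/\lambda}E_0[1-\psi_n]+o(1).
\]
Together with $\limsup_nE_0[\psi_n]\le\alpha$ and $\psi_n\le1$, these give the stated bound.

(ii) For a constant $s$, we have $P_h(A(s))\to\min\{e^{(h-s)/\lambda},1\}$. This is Lemma \ref{lem:cond} with $\psi_n=1$ when $s>h$, and the probability equals one when $s\le h$. Fix $\varepsilon>0$. On the event $|\hat t_n-t|<\varepsilon$, whose probability tends to one, strict monotonicity of $g$ gives
\[
\I_{A(t+\varepsilon)}\le\I_{A^\circ(\hat t_n)}\le\I_{A(\hat t_n)}\le\I_{A(t-\varepsilon)}.
\]
Take expectations, let $n\to\infty$, and then let $\varepsilon\downarrow0$. \qed

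\subsection{Proof of Theorems \ref{thm:one} and \ref{thm:two}}

\subsubsection*{Step 1: Compute the limiting powers}

Fix $h\in\mathcal H$. A consistent threshold has a positive limit, so with probability tending to one, $A(\hat h_n^\pm)$ can occur only if $A(0)$ does. Hence, with probability tending to one, $\phi_n^+=1-\I_{A(\hat h_n^+)}$ and $\phi_n=\phi_n^-+1-\I_{A(0)}$. Lemma \ref{lem:power} (ii) now gives
\begin{align*}
E_h[\phi_n^-]&\to\min\{\alpha e^{h/\lambda},1\},\\
E_h[\phi_n^+]&\to1-\min\{(1-\alpha)e^{h/\lambda},1\},\\
E_h[\phi_n]&\to\min\{\alpha e^{h/\lambda},1\}+1-\min\{e^{h/\lambda},1\}.
\end{align*}

\subsubsection*{Step 2: Check size and optimality}

The three limits are at most $\alpha$ for $h\le0$, $h\ge0$ and $h=0$, respectively, so each test has asymptotic level $\alpha$. They equal $\pi(h)$ for $h>0$, $h<0$ and $h\ne0$, respectively. By Lemma \ref{lem:power} (i), each test is AUMP. \qed

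\end{document}
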